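\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb R}
\newcommand{\bE}{\mathbf E}
\newcommand{\by}{\mathbf y}
\newcommand{\bc}{\mathbf c}
\newcommand{\cX}{\mathcal X}
\newcommand{\HK}{\mathcal H_K}

\begin{document}

\title{A Short Proof of the Optimal Rates of Distributed Regression
with Imperfect Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed kernel regression fits one model to each block of a data set and
averages the results. Sun and Wu proved that this procedure attains the
capacity independent optimal rate even when the regression function lies
outside the kernel space, both for kernel ridge regression and for its bias
corrected version. We give a short proof of their results. The main
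observation is that sampling almost commutes with taking ridge residuals, and
that the discrepancy is bounded by a single variance computation. The
classical leave one out formula then gives the theorem for ridge regression.
Its derivative in the regularization parameter gives the theorem for bias
correction. No estimate of the empirical covariance operator is needed. For
smooth targets the bounds are sharper than the original ones and allow more
local machines. We also correct one exponent in the original bound for bias
correction and show by example that a correction is necessary.
\end{abstract}

\section{Introduction}

Divide and conquer is a standard way to apply kernel methods to large data
sets. The sample is split among $m$ machines, each machine runs a base
algorithm, and the outputs are averaged. With kernel ridge regression (KRR) as
the base algorithm, minimax rates were established in \cite{ZDW, LGZ} for
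regression functions in the reproducing kernel Hilbert space. Bias corrected
kernel ridge regression (BCKRR) was introduced for this setting in \cite{Wu}
and analyzed in \cite{GSW}. Sun and Wu \cite{SW} call a kernel
\emph{imperfect} if its space does not contain the regression function. They
obtained the capacity independent optimal rate for both algorithms, with
perfect and imperfect kernels, under a finite variance assumption on the noise.

Their proof follows T.~Zhang \cite{Zhang} in bounding the prediction error by
the training error. It then bounds the training error through the minimizing
property of the estimator. This leaves a difference of two penalty terms,
which is hard to estimate when the target is smooth. The goal of this paper is
a proof in which that difference never arises. There are three contributions.
\begin{itemize}
\item First, we estimate the vector of training residuals directly, by
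comparing it with the sampled population residual (Lemma~\ref{lem:key}). The
comparison holds for every square integrable target. Hence it can be iterated,
and smoothness enters only through a scalar inequality.

\item Second, we deduce the result for BCKRR from the calculation for KRR.
We differentiate the leave one out formula and apply Lemma~\ref{lem:key} twice.

\item Third, we remove an extra term from the bounds of \cite{SW}, together
with the restriction on $m$ that it causes. We also show that one case of the
bound stated there for BCKRR is false, and we prove a corrected form. All the
learning rates of \cite{SW} remain valid.
\end{itemize}

Section~\ref{sec:results} states the theorems and compares them with earlier
work. Section~\ref{sec:reduction} reduces the problem to one machine, and
Section~\ref{sec:pre} proves the residual comparison. Sections~\ref{sec:krr}
and~\ref{sec:bc} treat KRR and BCKRR. Section~\ref{sec:end} contains closing
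remarks.

\section{Problem setting and main results}
\label{sec:results}

Let $\cX$ be a separable metric space and let $(x,y)$ be a random pair in
$\cX\times\RR$ with regression function $f^*(x)=\bE[y|x]$. We write $L^2$ for
the space of square integrable functions under the law of $x$, and $\|\cdot\|$
for its norm and the associated operator norm. Let $K$ be a continuous
positive semidefinite kernel with $\kappa^2=\sup_x K(x,x)<\infty$. Denote its
reproducing kernel Hilbert space by $(\HK,\|\cdot\|_K)$ and put
$K_x=K(x,\cdot)$. The integral operator $L_Kg=\bE[g(x)K_x]$ is positive on
$L^2$ and has norm at most $\kappa^2$. It maps $L^2$ into $\HK$, and the
reproducing property gives $\|L_Kg\|_K=\|L_K^{1/2}g\|$. The assumptions are
those of \cite{SW}.

\medskip
\noindent{\bf Assumption 1.} $\sigma^2=\bE[(y-f^*(x))^2]$ is finite.

\medskip
\noindent{\bf Assumption 2.} $f^*=L_K^ru^*$ with $r>0$ and $u^*\in L^2$.

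\medskip
\noindent Imperfect kernels correspond to $r<\frac12$.

\subsection{Distributed kernel ridge regression}

For a data set $D=\{(x_i,y_i)\}_{i=1}^n$ and $\lambda>0$, the KRR estimator
minimizes $\frac1n\sum_i(y_i-f(x_i))^2+\lambda\|f\|_K^2$ over $\HK$. With
$Tf=\frac1n\sum_if(x_i)K_{x_i}$, it is
\begin{equation}\label{eq:krr}
f_{D,\lambda}=(\lambda I+T)^{-1}\frac1n\sum_{i=1}^ny_iK_{x_i}
=\sum_{i=1}^nc_iK_{x_i},
\end{equation}
where the coefficients solve $n\lambda c_i+\sum_jK(x_i,x_j)c_j=y_i$ for
$1\le i\le n$.

Now split $N=mn$ independent copies of $(x,y)$ into blocks $D_1,\dots,D_m$ of
size $n$, and let
$\overline f_\lambda=\frac1m\sum_{\ell}f_{D_\ell,\lambda}$. Throughout,
\[
a=\frac{\kappa^2}{n\lambda}=\frac{\kappa^2m}{N\lambda}.
\]

\begin{theorem}\label{thm:krr}
Let Assumptions 1 and 2 hold with $0<r\le1$. Put $b=\frac32$ if
$r\le\frac12$, and $b=1+\frac12\sqrt a$ otherwise. For every $\lambda>0$,
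\[
\bE\|\overline f_\lambda-f^*\|^2\le
\frac{2\kappa^2\sigma^2}{N\lambda}+\frac{\kappa^4m\sigma^2}{N^2\lambda^2}
+b^2(1+a)^2\|u^*\|^2\lambda^{2r}.
\]
In particular, if $\lambda=N^{-\frac1{1+2r}}$ and $m\le N^{\frac{2r}{1+2r}}$,
the error is $O(N^{-\frac{2r}{1+2r}})$.
\end{theorem}

\subsection{Bias correction}

The BCKRR estimator is known in inverse problems as twice iterated Tikhonov
regularization \cite{EHN}. It is defined by
\begin{equation}\label{eq:bc}
f^\sharp_{D,\lambda}=f_{D,\lambda}+\lambda(\lambda I+T)^{-1}f_{D,\lambda}
=f_{D,\lambda}-\lambda\,\partial_\lambda f_{D,\lambda},
\end{equation}
where the second equality comes from differentiating \eqref{eq:krr}. Its
distributed version is
$\overline f{}^\sharp_\lambda=\frac1m\sum_\ell f^\sharp_{D_\ell,\lambda}$.

\begin{theorem}\label{thm:bc}
Let Assumptions 1 and 2 hold with $0<r\le2$, and let $n\lambda\ge1$. There is
a constant $C$, depending only on $\kappa$, $r$ and $\|u^*\|$, such that
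\[
\bE\|\overline f{}^\sharp_\lambda-f^*\|^2\le
C\left\{\frac{\sigma^2}{N\lambda}+\lambda^{2r}
+\mathbf 1_{\{r>1\}}\frac{\lambda m}{N}\right\}.
\]
In particular, if $\lambda=N^{-\frac1{1+2r}}$ and
$m\le N^{\frac{2\min(r,1)}{1+2r}}$, the error is $O(N^{-\frac{2r}{1+2r}})$.
\end{theorem}

\subsection{Comparison with literature}
\label{sec:compare}

We first check that these theorems contain Theorems 1 and 2 of \cite{SW}. All
statements are quoted from the arXiv version of June 2020, up to constant
factors. For KRR, the bound there is
$\frac{\sigma^2}{N\lambda}+\frac{m\sigma^2}{N^2\lambda^2}$ plus
\[
\begin{cases}
\lambda^{2r}\big(1+(n\lambda)^{-1}+(n\lambda)^{-2}\big),
 & 0<r\le\frac12,\ \lambda>0,\\
\lambda^{2r}+\lambda^rn^{-r/2-1/4}, & \frac12<r\le1,\ n\lambda\ge1.
\end{cases}
\]
Theorem~\ref{thm:krr} gives the first line. Since $n\lambda\ge1$ implies
$a\le\kappa^2$, it also gives the second line without its last term.

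For BCKRR with $n\lambda\ge1$, the bound in \cite{SW} is
$\frac{\sigma^2}{N\lambda}+\lambda^{2r}$ plus nonnegative terms, one of which
is $\lambda/n$ when $r>\frac32$. So Theorem~\ref{thm:bc} implies it for
$r\le1$ and for $\frac32<r\le2$. For $1<r\le\frac32$ it is stated as
\begin{equation}\label{eq:printed}
\frac{\sigma^2}{N\lambda}+\lambda^{2r}+\lambda^rn^{-r/2-1/4}
+\lambda^{r+1/2}n^{-1/2}.
\end{equation}
The third term is at least $n^{7/4-3r/2}\,\lambda/n$, so Theorem~\ref{thm:bc}
implies \eqref{eq:printed} for $r\le\frac76$. For $\frac76<r\le\frac32$ the
bound \eqref{eq:printed} is false, as Section~\ref{sec:lower} shows. This
appears to be a misprint: the single machine bound from which it is derived in
\cite[Section 6]{SW} has $\lambda$ in place of $\lambda^r$ in the third term.
With that correction it follows from Theorem~\ref{thm:bc}, because
$\frac r2+\frac14\le1$.

The rates in \cite{SW} are stated for $m\le N^\theta$, where
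\[
\theta=\min\left\{\frac{2r}{1+2r},\ \frac{4r^2+1}{(1+2r)^2},\
\frac2{1+2r}\right\}.
\]
Our theorems delete the middle entry. At $r=1$, for example, they allow
$N^{2/3}$ machines instead of $N^{5/9}$.

We next compare the proofs. We keep two ideas from \cite{ZDW, Zhang, SW}:
separating signal from noise, and adding one observation to the sample. For KRR
with $r\le\frac12$, our argument is essentially that of \cite{Zhang, SW}, with
the classical leave one out formula \cite{Allen, RL} in place of a variational
stability lemma. The main difference lies in the remaining cases. There
\cite[Section 4]{SW} estimates two penalty differences, $Q$ and $Q^\sharp$,
using perturbation bounds for fractional powers of operators, a
Hilbert--Schmidt bound on $T-L_K$, and several ranges of $r$.
Lemma~\ref{lem:key} replaces all of this. One differentiation replaces the two
reformulations of BCKRR and the second stability lemma in
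\cite[Section 6]{SW}. The centered sum in the proof of Lemma~\ref{lem:key} is
due to Smale and Zhou \cite{SZ}. Dommel and Pichler \cite{DP} use it in the
same Gram matrix form, with the same variance computation. In both works it
yields bounds in the norm of $\HK$. Here we measure its effect only at the
sample points, which is all that the leave one out formula requires.

Two other analyses are close to ours. Mourtada and Rosasco \cite{MR} give a
short proof for KRR on one machine, based on exchangeability and operator
convexity. They assume $f^*\in\HK$ and bounded conditional variance. As they
point out, their bias bound does not improve beyond order $\lambda$, so it does
not give the rates for $r>\frac12$. Lin and Cevher \cite{LC} treat distributed
spectral algorithms, including BCKRR, by operator concentration, and obtain
capacity dependent rates. For $r\le1$ they allow $m=N^\beta$ for every
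$\beta<\frac{2r}{1+2r}$. They assume that $\bE[y^2|x]$ is bounded, and their
bounds carry a logarithmic factor at the endpoint $n\lambda=1$.

\section{A reduction for distributed regression}
\label{sec:reduction}

For fixed inputs, both algorithms are linear in the responses. Hence
$f_{D_\ell,\lambda}=s_\ell+v_\ell$, where $s_\ell$ is fitted to the noise free
responses $f^*(x_i)$ of the block and $v_\ell$ to its noise
$\epsilon_i=y_i-f^*(x_i)$. Put
\[
B=\bE\|s_1-f^*\|^2,\qquad V=\bE\|v_1\|^2,
\]
and define $B^\sharp$ and $V^\sharp$ in the same way for BCKRR.

\begin{lemma}\label{lem:avg}
$\bE\|\overline f_\lambda-f^*\|^2\le B+V/m$ and
$\bE\|\overline f{}^\sharp_\lambda-f^*\|^2\le B^\sharp+V^\sharp/m$.
\end{lemma}

\begin{proof}
Given all the inputs, the $s_\ell$ are fixed and the $v_\ell$ are independent
with mean zero. Thus
$\bE\|\overline f_\lambda-f^*\|^2=\bE\|\frac1m\sum_\ell(s_\ell-f^*)\|^2+V/m$,
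and the first term is at most $B$ by convexity. The same argument applies to
BCKRR.
\end{proof}

\section{Preliminaries on residuals}
\label{sec:pre}

From now on $D$ is a single block of size $n$, and $(x_0,y_0)$ is one more
independent observation. Vectors are indexed by $0,\dots,n$, and $|\cdot|$ is
the Euclidean norm. Let $\by=(y_i)$, $Sf=(f(x_i))$ and $G=[K(x_i,x_j)]$. Define
\[
\mu=n\lambda,\qquad R=\mu(\mu I+G)^{-1},\qquad
\nu=\frac{\mu}{n+1}\le\lambda,\qquad P=\nu(\nu I+L_K)^{-1}.
\]
The matrix $R$ sends responses to their ridge residuals on the $n+1$ points,
and $0\preceq R\preceq I$. The operator $P$ is its population counterpart on
$L^2$. For a random vector $w$ put $\|w\|_*^2=\bE|w|^2/(n+1)$, so that
$\|Sf\|_*=\|f\|$ for $f\in L^2$.

We use two spectral bounds:
\begin{align}
|RSh|&\le\tfrac12\sqrt\mu\,\|h\|_K &&\text{for } h\in\HK,\label{eq:RS}\\
\|P^kL_K^s\|&\le\nu^s &&\text{for } 0\le s\le k.\label{eq:P}
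\end{align}
For the first, regard $S$ as an operator on $\HK$. Then $SS^*=G$, and
$(RS)(RS)^*=RGR$ has eigenvalues of the form $\mu^2t/(\mu+t)^2\le\mu/4$. The
second follows from $\nu^kt^s/(\nu+t)^k\le\nu^s$ for $t\ge0$.

The next lemma is the main step of the proof.

\begin{lemma}\label{lem:key}
For every $f\in L^2$,
\[
\|RSf-SPf\|_*\le\tfrac12\sqrt a\,\|Pf\|,
\qquad\text{and hence}\qquad
\|RSf\|_*\le\big(1+\tfrac12\sqrt a\big)\|Pf\|.
\]
\end{lemma}

\begin{proof}
Let $g=Pf$, so that $\mu f=\mu g+(n+1)L_Kg$, and let
\[
\Delta=\sum_{i=0}^n\big(L_Kg-g(x_i)K_{x_i}\big)\in\HK .
\]
The summands are independent and centered, so
$\bE\|\Delta\|_K^2\le(n+1)\kappa^2\|g\|^2$. Almost surely,
\[
S\Delta=(n+1)SL_Kg-GSg=\mu Sf-(\mu I+G)Sg .
\]
Multiplying by $\mu^{-1}R$ gives $RSf-Sg=\mu^{-1}RS\Delta$. By \eqref{eq:RS},
\[
\|RSf-Sg\|_*^2\le\frac{\bE\|\Delta\|_K^2}{4\mu(n+1)}\le\frac a4\|g\|^2 .
\qedhere
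\]
\end{proof}

\section{Error bounds for KRR and distributed KRR}
\label{sec:krr}

On a single data set we have the following bounds, proved in
Section~\ref{sec:loo}.

\begin{proposition}\label{prop:krr}
In the setting of Theorem~\ref{thm:krr},
\[
V\le(2a+a^2)\sigma^2,\qquad \sqrt B\le b(1+a)\|u^*\|\lambda^r .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:krr}]
Insert these bounds in Lemma~\ref{lem:avg}. With the stated choices of
$\lambda$ and $m$ we have $a\le\kappa^2$ and
$\frac m{N^2\lambda^2}\le\frac1{N\lambda}=\lambda^{2r}=N^{-\frac{2r}{1+2r}}$,
which gives the rate.
\end{proof}

\subsection{Leave one out analysis for KRR}
\label{sec:loo}

We include a proof of the classical formula \cite{Allen, RL}.

\begin{lemma}\label{lem:loo}
Let $p=R_{00}$. Then $y_0-f_{D,\lambda}(x_0)=(R\by)_0/p$ and $0<1/p\le1+a$.
\end{lemma}

\begin{proof}
Let $\delta=y_0-f_{D,\lambda}(x_0)$, let $e_0=(1,0,\dots,0)$, and let
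$\bc=(0,c_1,\dots,c_n)$ with $c_i$ as in \eqref{eq:krr}. Then
$(\mu I+G)\bc=\by-\delta e_0$, that is, $\mu\bc=R\by-\delta Re_0$. Coordinate
$0$ of this equation gives $\delta p=(R\by)_0$. By the Cauchy--Schwarz
inequality, $1\le R_{00}(R^{-1})_{00}=p\,(1+K(x_0,x_0)/\mu)\le p(1+a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:krr}]
Since $(x_0,y_0)$ is independent of $D$, the mean square of
$y_0-f_{D,\lambda}(x_0)$ is $\sigma^2+\bE\|f_{D,\lambda}-f^*\|^2$. Permuting
the $n+1$ observations permutes the coordinates of $R\by$, so each coordinate
has mean square $\|R\by\|_*^2$. Lemma~\ref{lem:loo} therefore gives
\begin{equation}\label{eq:master}
\big(\sigma^2+\bE\|f_{D,\lambda}-f^*\|^2\big)^{1/2}\le(1+a)\|R\by\|_* .
\end{equation}
This holds for every distribution with square integrable response.

First apply \eqref{eq:master} to the responses $\epsilon_i$. Their regression
function is $0$ and their variance is $\sigma^2$. As $R$ is a contraction,
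$\sigma^2+V\le(1+a)^2\sigma^2$, which is the bound on $V$.

Next apply it to the responses $f^*(x_i)$ to get
$\sqrt B\le(1+a)\|RSf^*\|_*$. Let $g=Pf^*$. By \eqref{eq:P},
$\|g\|\le\lambda^r\|u^*\|$, so Lemma~\ref{lem:key} gives the bound on $B$ with
$b=1+\frac12\sqrt a$. If $r\le\frac12$, we may instead write
$f^*=g+\nu^{-1}L_Kg$. Then \eqref{eq:RS} and \eqref{eq:P} give
\[
\|RSf^*\|_*\le\|g\|+\frac{\|L_Kg\|_K}{2\sqrt\nu}
=\|g\|+\frac{\|PL_K^{r+1/2}u^*\|}{2\sqrt\nu}\le\tfrac32\lambda^r\|u^*\| .
\qedhere
\]
\end{proof}

\section{Error bounds for BCKRR and distributed BCKRR}
\label{sec:bc}

The counterpart of Proposition~\ref{prop:krr} is proved in
Section~\ref{sec:loobc}.

\begin{proposition}\label{prop:bc}
In the setting of Theorem~\ref{thm:bc},
\[
V^\sharp\le4a(1+a)\sigma^2,\qquad
\sqrt{B^\sharp}\le(1+\sqrt a)^3\big(\|P^2f^*\|+\sqrt a\,\|Pf^*\|\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:bc}]
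Since $a\le\kappa^2$, we have
$V^\sharp/m\le4\kappa^2(1+\kappa^2)\sigma^2/(N\lambda)$. By \eqref{eq:P} and
$\|L_K\|\le\kappa^2$,
\[
\|P^2f^*\|^2\le\|u^*\|^2\lambda^{2r},\qquad
a\|Pf^*\|^2\le\|u^*\|^2
\begin{cases}
\kappa^2\lambda^{2r}, & r\le1,\\
\kappa^{4r-2}\lambda/n, & r>1.
\end{cases}
\]
Proposition~\ref{prop:bc} and Lemma~\ref{lem:avg} now give the error bound.
Let $\lambda=N^{-\frac1{1+2r}}$. Then $n\lambda\ge1$ is equivalent to
$m\le N^{\frac{2r}{1+2r}}$, and $\lambda/n\le\lambda^{2r}$ is equivalent to
$m\le N^{\frac2{1+2r}}$. This gives the rate.
\end{proof}

\subsection{Leave one out analysis for BCKRR}
\label{sec:loobc}

\begin{proof}[Proof of Proposition~\ref{prop:bc}]
Fix the data and apply $1-\lambda\partial_\lambda$ to the identity in
Lemma~\ref{lem:loo}. By \eqref{eq:bc} and $\lambda\partial_\lambda R=R-R^2$,
\[
y_0-f^\sharp_{D,\lambda}(x_0)
=\frac{(R^2\by)_0}{p}+\frac{(R-R^2)_{00}}{p^2}\,(R\by)_0 .
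\]
Since $R-R^2\succeq0$ and $(R^2)_{00}\ge p^2$, the coefficient of $(R\by)_0$
lies between $0$ and $1/p-1\le a$. Taking root mean squares as in
\eqref{eq:master} gives
\[
\big(\sigma^2+\bE\|f^\sharp_{D,\lambda}-f^*\|^2\big)^{1/2}
\le(1+a)\|R^2\by\|_*+a\|R\by\|_* .
\]
For the responses $\epsilon_i$ this yields
$\sigma^2+V^\sharp\le(1+2a)^2\sigma^2$. For the responses $f^*(x_i)$, write
$R^2Sf^*=RS(Pf^*)+R(RSf^*-SPf^*)$. Lemma~\ref{lem:key}, applied to $Pf^*$ and
to $f^*$, yields
\[
\sqrt{B^\sharp}\le(1+a)\Big[\big(1+\tfrac12\sqrt a\big)\|P^2f^*\|
+\tfrac12\sqrt a\,\|Pf^*\|\Big]+a\big(1+\tfrac12\sqrt a\big)\|Pf^*\| .
\]
The coefficient of $\|P^2f^*\|$ is $(1+a)(1+\frac12\sqrt a)$ and that of
$\sqrt a\,\|Pf^*\|$ is $\frac12+\sqrt a+a$. Both are at most $(1+\sqrt a)^3$.
\end{proof}

\subsection{A lower bound for noise free learning}
\label{sec:lower}

Both theorems are now proved. It remains to justify the correction of
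\eqref{eq:printed}. For $\sigma=0$, $m=1$ and $\lambda=1/N$, that bound is
$O(N^{-3r/2-1/4})$, and $\frac{3r}2+\frac14>2$ when $r>\frac76$. The BCKRR
estimator lies in the span of the $K_{x_i}$, so the following example, with
$\eta$ small, rules out such a rate.

\begin{proposition}\label{prop:lower}
Let $\eta>0$. There are a continuous kernel on a compact set and a noise free
distribution, satisfying Assumption 2 for all $r>0$, with the following
property. For some $c>0$ and all $N\ge2$, every estimator $\hat f$ with values
in the span of $K_{x_1},\dots,K_{x_N}$ has
$\bE\|\hat f-f^*\|^2\ge cN^{-2-5\eta}$.
\end{proposition}

\begin{proof}
Let $\cX=\{0\}\cup\{t_j:j\ge1\}$ with $t_j=1/j$, and let
$K(x,t)=1+x^\eta\mathbf 1_{\{x=t\}}$. Give $t_j$ probability $\pi_j$
proportional to $j^{-1-\eta}$, so that $\pi_j\le1/j$. With
$q_j=j^{-\eta}\pi_j$ we have $L_Kf(t_j)=\bE f(x)+q_jf(t_j)$. By the
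intermediate value theorem there is $\tau>q_1$ with
$\sum_j\pi_j/(\tau-q_j)=1$. Put $f^*(t_j)=1/(\tau-q_j)$ and $y=f^*(x)$. Then
$L_Kf^*=\tau f^*$, so Assumption 2 holds for every $r$.

The $N$ pairs $\{t_j,t_{2j}\}$ with $N\le j<2N$ are disjoint. The sample misses
any given pair with probability at least $(1-\frac3{2N})^N\ge\frac1{16}$. When
it does, $\hat f(t_j)=\hat f(t_{2j})$, whereas
$f^*(t_j)-f^*(t_{2j})\ge q_j/(2\tau^2)$. The pair then contributes at least
$\pi_{2j}q_j^2/(8\tau^4)\ge c'N^{-3-5\eta}$ to $\|\hat f-f^*\|^2$, where $c'>0$
depends only on $\eta$. Summing over the pairs and taking expectations proves
the claim.
\end{proof}

\section{Conclusions and discussions}
\label{sec:end}

The rates of Sun and Wu follow from two comparisons. The leave one out formula
compares prediction residuals with training residuals, and
Lemma~\ref{lem:key} compares training residuals with population residuals. The
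cost of each comparison depends only on $a=\kappa^2/(n\lambda)$. This is why
$n\lambda\ge1$ is the only condition needed on the blocks when $r\le1$.

The proof also sharpens the noise free rates. For $\sigma=0$, $m=1$ and
$\lambda=1/N$, Theorems~\ref{thm:krr} and~\ref{thm:bc} give $O(N^{-2r})$ for
all $r\le1$. The rate $O(N^{-2})$ is thus reached at $r=1$, where \cite{SW}
required $r\ge\frac32$. Sun and Wu suggested that this rate might be a limit.
Proposition~\ref{prop:lower} confirms that the exponent $2$ cannot be improved
in general for estimators in the span of the $K_{x_i}$, however large $r$ is.

Like those of \cite{SW}, our bounds hold in expectation and make no use of the
capacity of $\HK$. We do not know whether an equally short argument gives
capacity dependent rates or exponential tail bounds under the usual stronger
assumptions on the noise.

\end{document}
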